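\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Matching Function Equilibria with Latent Types:\\ Universality, Testable Implications and Counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which marriage tables can arise from stable matching when unobserved heterogeneity need not be separable. Markets have a continuum of agents and differ only in the supplies of finitely many observed types. For every continuous economy whose stable table is unique, with or without transfers, the map from supplies to marriages is a uniform limit, on compact sets, of Choo--Siow models with latent types. For finitely many markets with generic supplies, the closure of the set of attainable tables is an explicit polytope. Each interior point is generated exactly with transferable utility and also with non-transferable utility, so such data cannot reveal transferability. With two markets, the restrictions reduce to one family of inequalities linking marriage rates to sex ratios. These give parameter-free, closed-form bounds on the counterfactual number of marriages, but leave sorting undetermined.
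\end{abstract}

\section{Introduction}

Much of the empirical study of marriage rests on a rule that predicts who marries whom from the numbers of men and women of each type. Demographers have usually postulated such a \emph{marriage function} (e.g.\ Schoen, 1981). Since Choo and Siow (2006), economists have derived it from stable matching. They generally assume separability: a person's unobserved traits may interact with the observed type of the spouse, but not with the spouse's unobserved traits.

Chen, Choo, Galichon and Weber (2021, CCGW hereafter) gather many of these models under the heading of matching function equilibria. They give a behavioral foundation, a logit model with imperfectly transferable utility, to the matching functions that have constant returns and depend only on the singles of the two types concerned. They use marriage tables to choose among transferable utility (TU), non-transferable utility (NTU) and intermediate cases. For Cobb--Douglas matching functions, they also compute counterfactuals without estimating any parameter.

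Each of these steps raises a question about stable matching in general. Which responses of marriages to supplies have a behavioral foundation? Can marriage tables tell how transferable utility is? What does stability alone predict about a demographic change? We answer these questions for finite collections of markets. Our economies have a continuum of agents, arbitrary spaces of unobserved traits, and bargaining sets that depend continuously on the traits of both spouses. The distribution of traits within each observed type is the same in every market. The paper makes three contributions.

The first is a universality theorem. Take any such economy whose stable marriage table is unique on a compact set of supplies. On that set, its marriage function can be approximated uniformly by a Choo--Siow model in which each observed type is split into finitely many latent classes. The original economy may be non-separable and may allow no transfers. The Choo--Siow function can also be replaced by the minimum, the harmonic mean, or any other kernel in the sense of section~\ref{sec:model}. Matching function equilibria with latent types thus play the role in two-sided markets that mixed logit plays in discrete choice (McFadden and Train, 2000).

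The second contribution is a list of the testable implications of stability. For any finite number of markets, we describe a polytope of marriage tables by explicit linear constraints. Every economy with unique stable tables generates a point of this polytope. Conversely, if supplies are generic, the polytope has full dimension, and each interior point is generated \emph{exactly} by a TU economy, by an NTU economy, and by a Choo--Siow model with latent types. Apart from the boundary of the polytope, these theories have the same empirical content, however many markets are observed.

The third contribution is a parameter-free approach to counterfactuals that uses no functional form. Given one observed table with positive entries and a non-proportional change in supplies, we find the sharp set of counterfactual tables. In particular, if the supplies of type $x$ men and type $y$ women are multiplied by $\tilde n_x$ and $\tilde m_y$, the old and new tables $\mu$ and $\mu'$ satisfy
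\[
\sum_{x,y}\mu_{xy}\min(\tilde n_x,\tilde m_y)\ \le\ \sum_{x,y}\mu'_{xy}\ \le\ \sum_{x,y}\mu_{xy}\max(\tilde n_x,\tilde m_y).
\]
By contrast, an arbitrarily small change in supplies is compatible with a complete rearrangement of who marries whom.

These results concern the response of marriage tables to supplies. They do not say that the models agree on transfers, on welfare, or on the effects of a change in the surplus. The number of latent classes they require may be large.

The paper relates first to work on the empirical content of stability. Echenique, Lee, Shum and Yenmez (2013) characterize the stable tables of one market without unobserved heterogeneity, and find TU strictly more restrictive than NTU. Cherchye, Demuynck, De Rock and Vermeulen (2017) show that TU adds no restriction on one consumption observation per household. Gualdani and Sinha (2023) study identification from one separable TU market, and Sinha (2018) uses many such markets with exclusion restrictions. Restrictions across markets have been derived for the Choo--Siow model (Decker, Lieb, McCann and Stephens, 2013) and for separable TU models (Galichon and Salani\'e, 2022). Chiappori, Nguyen and Salani\'e (2026) study, largely by simulation, how estimates from separable models react to non-separability. The classical restrictions that hold in general are the comparative statics of entry (Gale and Sotomayor, 1985; Demange and Gale, 1985). We know of no earlier conditions across markets that are also sufficient when heterogeneity is non-separable.

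Our proofs borrow from several sources. We describe stable outcomes by distributions, as Greinecker and Kah (2021) do, and discretize transfers as in Crawford and Knoer (1981). We use a fractional version of the monotone fixed-point description of stability in Subramanian (1994) and Adachi (2000); see also Ba\"{\i}ou and Balinski (2002). Representing random rankings by flows on a lattice of sets is Fiorini's (2004) approach to the theorem of Falmagne (1978). When both sides rank couples in the same way, the stable matching is known to be greedy (Eeckhout, 2000; Clark, 2006) and to solve a TU problem (Echenique, Root and Sandomirskiy, 2024). The main new step is a construction with overlapping cohorts, which shows that these very special markets approximate general ones at many supplies at once.

\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{sec:model} sets out the models and states the universality theorem. Section~\ref{sec:test} gives the testable implications. Section~\ref{sec:counter} treats counterfactuals, and section~\ref{sec:app} illustrates the bounds. Section~\ref{sec:con} concludes. Proofs are collected in the Appendix.

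\section{Matching Function Equilibria with Latent Types}\label{sec:model}

The analyst observes a type $x\in\X$ for each man and a type $y\in\Y$ for each woman, where $\X$ and $\Y$ are finite. The \emph{supplies} $z=(n,m)$ list the masses $n_x>0$ and $m_y>0$ of each type. A \emph{table} $\mu=(\mu_{xy})\ge0$ lists the masses of marriages. The marriage rates are $r_x=\sum_y\mu_{xy}/n_x$ and $r_y=\sum_x\mu_{xy}/m_y$. The table is \emph{feasible} if no rate exceeds one.

\subsection{Definitions}

We describe bargaining sets by distance functions, following Galichon, Kominers and Weber (2019). Singles receive zero.

\begin{defn}\label{def:econ}
An \emph{economy} consists of Polish spaces of traits $I_x$ and $J_y$, with disjoint unions $I$ and $J$; probability measures $P_x$ on $I_x$ and $Q_y$ on $J_y$; and a continuous function $D_{ij}(u,v)$ on $I\times J\times\R^2$. This function is nondecreasing in $(u,v)$ and satisfies $D_{ij}(u+c,v+c)=D_{ij}(u,v)+c$. The sets of feasible payoffs
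\[
F_{ij}=\{(u,v)\in\R^2_+:D_{ij}(u,v)\le0\},
\]
which may be empty, are uniformly bounded over compact sets of pairs $(i,j)$.
\end{defn}

An \emph{outcome} consists of a finite measure $\pi$ of couples $(i,j,u,v)\in I\times J\times\R_+^2$ and finite measures of singles on $I$ and $J$. It induces a measure $\lambda$ of pairs $(i,u)$ among all men, singles included, and a measure $\lambda'$ of pairs $(j,v)$ among all women. The outcome is \emph{stable} at $z$ if
\begin{itemize}
\item[(a)] the trait marginals of $\lambda$ and $\lambda'$ are $\sum_xn_xP_x$ and $\sum_ym_yQ_y$;
\item[(b)] $D_{ij}(u,v)\le0$ for $\pi$-almost every couple;
\item[(c)] $D_{ij}(u,v)\ge0$ for all $(i,u)\in\operatorname{supp}\lambda$ and $(j,v)\in\operatorname{supp}\lambda'$.
\end{itemize}
Its table is $\mu_{xy}=\pi(I_x\times J_y\times\R^2_+)$. Stable outcomes always exist, as Appendix~\ref{app:univ} shows along the way.

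If everybody is indifferent about everything, every feasible table is stable. To exclude this, we call an economy \emph{determinate} on a set $Z$ of supplies if, at each $z\in Z$, all stable outcomes have the same table $\mu(z)$. Payoffs and individual partners need not be unique. The map $z\mapsto\mu(z)$ is the \emph{marriage function} of the economy.

We compare these economies with models that have finitely many \emph{classes}. A male class $k$ belongs to one type $x$ and makes up a fixed positive share of it, so its mass $n_k$ is that share times $n_x$. Female classes $l$ have masses $m_l$ defined in the same way. The shares within each type sum to one.

\begin{defn}\label{def:mfe}
A \emph{matching function model with latent types} consists of classes and of continuous nondecreasing functions $M_{kl}:\R^2_+\to\R_+$ that vanish when either argument is zero. The masses of singles solve
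\begin{equation}\label{eq:mfe}
a_k+\sum_lM_{kl}(a_k,b_l)=n_k,\qquad b_l+\sum_kM_{kl}(a_k,b_l)=m_l,
\end{equation}
and $\mu_{xy}$ is the sum of $M_{kl}(a_k,b_l)$ over the classes of $x$ and $y$. A \emph{kernel} is a function $g$ of this kind that is positive when both arguments are. A \emph{mixed-$g$ model} has $M_{kl}=A_{kl}\,g$ for constants $A_{kl}\ge0$.
\end{defn}

System \eqref{eq:mfe} is the equilibrium system of CCGW, written for classes. It has exactly one solution.\footnote{Differentiability is not needed. Existence follows from Brouwer's theorem. Given two solutions $(a,b)$ and $(a',b')$, add the differences of the equations with $a_k>a_k'$ and subtract those with $b_l<b_l'$. All terms that do not cancel are nonnegative, and those for singles are positive. So there are no such $k$ or $l$, and the two solutions can be exchanged.}

\subsection{Examples}

\noindent\textbf{a) TU and NTU economies.} These have $D_{ij}=(u+v-\Phi_{ij})/2$ and $D_{ij}=\max(u-\alpha_{ij},v-\gamma_{ij})$ respectively. The functions $\Phi$, $\alpha$ and $\gamma$ are continuous and otherwise arbitrary. Separable TU models are the case $\Phi_{ij}=\Phi_{xy}+\epsilon_{iy}+\eta_{xj}$.

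\medskip\noindent\textbf{b) Kernels.} The Choo--Siow model has $g=\sqrt{ab}$, and the NTU logit model has $g=\min(a,b)$. The exponentially transferable family estimated by CCGW contains $g=[(a^{-1/\kappa}+b^{-1/\kappa})/2]^{-\kappa}$ for each $\kappa>0$. All these are homogeneous of degree one. The kernel $g=ab$ of Dagsvik (2000) and Menzel (2015) is not.\footnote{Their underlying markets have independent pair-specific shocks and scale effects, and are not economies in the sense of definition~\ref{def:econ}.}

\medskip\noindent\textbf{c) Priority markets.} A \emph{priority market} consists of classes and a finite ordered list of pairs $(k,l)$. The pairs meet in turn. At each meeting, the remaining singles of the two classes marry each other until one class has none left. The list does not depend on supplies. A second meeting of the same pair has no effect.

\subsection{Universality}

\begin{theorem}\label{thm:univ}
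Let $\mu(\cdot)$ be the marriage function of an economy that is determinate on a compact set $Z$ of strictly positive supplies. For every $\varepsilon>0$, each of the following families contains a model whose marriage function is within $\varepsilon$ of $\mu(\cdot)$ throughout $Z$:

$(i)$ priority markets;

$(ii)$ TU economies with finitely many traits, determinate at all supplies;

$(iii)$ NTU economies with finitely many traits, determinate at all supplies;

$(iv)$ mixed-$g$ models, for any given kernel $g$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:univ}.
\end{proof}

The substance is in part $(i)$. In a general economy, preferences have cycles, so couples cannot be put in a single order on which both sides agree. We remove the cycles by splitting each trait into many cohorts that enter at successive dates. Each cohort goes down its own list of possible matches, one per date. Meetings are then ordered by the calendar, which gives a priority market. The process is monotone over time, so at most dates it is nearly stationary, and its stationary states are stable matchings.

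\section{Testable Implications}\label{sec:test}

We now observe tables $\mu^t$ in markets $t\in\T=\{1,\dots,T\}$ with supplies $z^t=(n^t,m^t)$.

\subsection{Coherent tables}

Imagine that each person ranks the $T$ markets by the payoff that his or her trait receives there, with the markets in which that person is single at the bottom. For someone married in market $t$, the \emph{worse set} is the set of markets ranked below $t$. Stability suggests that \emph{the worse sets of two spouses are disjoint}. If both did worse in market $s$, they would block there by copying their arrangement from $t$.

Let $w^t_{xy}(S,S')\ge0$ be the mass of $(x,y)$ couples in market $t$ whose worse sets are $S$ for the husband and $S'$ for the wife. Here $S$ and $S'$ range over disjoint subsets of $\T\setminus\{t\}$, and
\begin{equation}\label{eq:add}
\sum_{S,S'}w^t_{xy}(S,S')=\mu^t_{xy}.
\end{equation}
The probabilities of being married in $t$ with a given worse set are
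\[
f_x(S,t)=\frac1{n^t_x}\sum_{y,S'}w^t_{xy}(S,S'),\qquad f_y(S',t)=\frac1{m^t_y}\sum_{x,S}w^t_{xy}(S,S').
\]
A ranking can be viewed as a path of sets. It starts from the set of markets in which the person is single, and adds the others from worst to best until it reaches $\T$. The distribution of paths within a type is the same in every market, and a path that enters a set $S\ne\T$ must leave it. Hence, for $f=f_x$ and $f=f_y$,
\begin{equation}\label{eq:flow}
\sum_{t\in S}f(S\setminus\{t\},t)\le\sum_{t\notin S}f(S,t)\quad\text{for all }S\ne\T,\qquad \sum_{t\in\T}f(\T\setminus\{t\},t)\le1.
\end{equation}

\begin{defn}\label{def:coh}
The tables $(\mu^t)_{t\in\T}$ are \emph{coherent} if some $w\ge0$ satisfies \eqref{eq:add} and \eqref{eq:flow} for all types. The set of coherent tables is denoted by $\C$.
\end{defn}

Coherent tables are feasible (Appendix~\ref{app:test}, step 1), so $\C$ is a polytope. Membership is a linear program with $T3^{T-1}|\X||\Y|$ variables.

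\subsection{Characterization}

Write $t\succeq s$ if $n^t_x/m^t_y\ge n^s_x/m^s_y$ for all $x$ and $y$.

\begin{assumption}\label{ass:gen}
At least one of the following holds:

$(i)$ whenever $t\succeq s$ and $t\ne s$, all the inequalities defining $t\succeq s$ are strict;

$(ii)$ $T=2$, and $z^1$ and $z^2$ are not proportional.
\end{assumption}

Condition $(i)$ holds for all supplies outside a finite union of hypersurfaces. Some condition is needed for the converse below, because a determinate economy cannot generate two different tables at the same supplies.

\begin{theorem}\label{thm:test}
$(i)$ The tables of any economy that is determinate on $\{z^1,\dots,z^T\}$ are coherent. So are the tables of any model in definition~\ref{def:mfe} whose matching functions are homogeneous of degree one.

$(ii)$ Under assumption~\ref{ass:gen}, $\C$ has nonempty interior in $\R^{T|\X||\Y|}$. Every interior point is generated exactly by a determinate TU economy, by a determinate NTU economy, and by a mixed-$g$ model for each kernel $g$ that is homogeneous of degree one. Hence $\C$ is the closure of the set of tables generated by each of these families.
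\end{theorem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

Coherence is also necessary under multiple equilibria, provided that $D$ is strictly increasing in each payoff, payoffs are functions of traits, and married people receive positive payoffs. This is shown in the same appendix.

Theorem~\ref{thm:test} bears directly on model selection. If tables in the interior of $\C$ favor one degree of transferability over another, this is because of the restrictions placed on heterogeneity and on the surplus. With enough latent classes, every value of $\kappa$ in example b) fits them perfectly.

\section{Counterfactuals}\label{sec:counter}

We observe a feasible table $\mu$ at supplies $z$ and want to predict the table $\mu'$ at supplies $z'$. As in CCGW, primes denote counterfactual quantities, and $\tilde n_x=n'_x/n_x$ and $\tilde m_y=m'_y/m_y$. Let $\C(\mu)$ be the set of tables $\mu'$ such that the pair $(\mu,\mu')$ is coherent.

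\subsection{The identified set}

\begin{theorem}\label{thm:two}
$(i)$ A feasible table $\mu'$ belongs to $\C(\mu)$ if and only if, for all weights $\omega_x,\omega_y\ge0$,
\begin{equation}\label{eq:two}
\sum_x\omega_x|r'_x-r_x|+\sum_y\omega_y|r'_y-r_y|\le\sum_{x,y}\mu_{xy}\Big|\frac{\omega_x}{n_x}-\frac{\omega_y}{m_y}\Big|+\sum_{x,y}\mu'_{xy}\Big|\frac{\omega_x}{n'_x}-\frac{\omega_y}{m'_y}\Big|.
\end{equation}

$(ii)$ Suppose that all cells of $\mu$ and all observed masses of singles are positive, and that $z'$ is not proportional to $z$. Consider the economies that are determinate on $\{z,z'\}$ and generate $\mu$ at $z$. The closure of the set of their tables at $z'$ is $\C(\mu)$. The same is true if we allow only TU economies, only NTU economies, or only mixed-$g$ models for one kernel $g$ that is homogeneous of degree one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

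Under the conditions of part $(ii)$, sharp bounds on any linear function of $\mu'$ are therefore given by a linear program in $6|\X||\Y|$ variables.

\subsection{Parameter-free bounds}

\begin{theorem}\label{thm:bounds}
$(i)$ Every $\mu'\in\C(\mu)$ satisfies
\begin{equation}\label{eq:squeeze}
\sum_xn'_x|r'_x-r_x|+\sum_ym'_y|r'_y-r_y|\le\sum_{x,y}\mu_{xy}|\tilde n_x-\tilde m_y|
\end{equation}
and
\begin{equation}\label{eq:total}
\sum_{x,y}\mu_{xy}\min(\tilde n_x,\tilde m_y)\le\sum_{x,y}\mu'_{xy}\le\sum_{x,y}\mu_{xy}\max(\tilde n_x,\tilde m_y).
\end{equation}

$(ii)$ $\C(\mu)$ contains every feasible table in which each $\mu'_{xy}$ lies between $\mu_{xy}\tilde n_x$ and $\mu_{xy}\tilde m_y$. Thus the lower bound in \eqref{eq:total} is always attained in $\C(\mu)$, and the upper bound is attained if the table $\mu_{xy}\max(\tilde n_x,\tilde m_y)$ is feasible.

$(iii)$ $\C(\mu)$ contains every feasible table with $r'_x\le r_x$ for all $x$ and $r'_y\ge r_y$ for all $y$. If $\tilde n_x\ge\tilde m_y$ for all $x$ and $y$, it contains no others. Both statements also hold with the sexes exchanged.
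\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

Inequality \eqref{eq:squeeze} limits the size of a marriage squeeze. Marriage rates cannot move more, in total, than the relative supplies of the types that currently marry each other.

Part $(iii)$ shows that sorting obeys no similar bound. Suppose, say, that $\sum_xn'_xr_x\ge\sum_ym'_yr_y$. Keep the women's rates fixed, and scale the men's rates down until the numbers of brides and grooms agree. \emph{Every} table with these margins belongs to $\C(\mu)$, however close $z'$ is to $z$.

\subsection{Two examples of incoherence}

\noindent\textbf{a) A matching function with no foundation of this kind.} Assumption 1 of CCGW lets marriages depend on the singles of other types, subject to monotonicity and dominance conditions. These conditions do not imply coherence. With two male types and one female type, take
\[
M_x(a_1,a_2,b)=a_x^2\sqrt b\,(a_1^2+a_2^2)^{-3/4}.
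\]
This function has constant returns, vanishes with $a_x$ or $b$, increases in both, and decreases in the other male argument. The sum $M_1+M_2$ increases in $a_1$ and $a_2$. So their conditions hold. Now let $n_1\to0$ with $n_2$ and $m$ fixed. Since $n_2\le a_2+\sqrt{ma_2}$, the mass $a_2$ stays away from zero, and $r_1\le M_1/a_1\to0$. As $r_1>0$, adding men of type 1 sometimes raises their marriage rate. This contradicts theorem~\ref{thm:bounds}$(iii)$.

\medskip\noindent\textbf{b) Pairwise tests are not enough.} Take three markets, three male types and one female type, with $m^t=200$. Let $(n^t_x,\mu^t_x)$ equal $(100,60)$ if $x=t$ and $(80,40)$ otherwise. Markets 1 and 2 are coherent, since $\theta^1=(10,40,40)$ and $\theta^2=(40,10,0)$ satisfy criterion \eqref{eq:theta} in the Appendix. By symmetry, so is every pair. The three markets together are not. At least $60\%$ of each male type marry somewhere, so at least $3\times0.6\times80=144$ couples are formed in the husband's best market. Their wives have empty worse sets, so they are in their worst market and marry in all three. There are at most $140$ such women.

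\section{Illustration: The Social Security Student Benefit Program}\label{sec:app}

CCGW ask how marriages in 22 U.S.\ states in 1987/88 would have differed had this college aid program been maintained. We apply theorem~\ref{thm:bounds} to their published figures, with education as the only observed type and without regard to sampling error. Table~\ref{tab:data} gives the inputs. The growth rates use the shifts from high school to college that they report for ages 18 to 22: $0.16$ million men and $0.12$ million women.

\begin{table}[ht]
\centering
\caption{Marriages (thousands) and supplies (millions), from CCGW}\label{tab:data}
\medskip
\begin{tabular}{lrrrrr}
\hline\hline
Men $\backslash$ Women & High school & College & Graduate & Supply & Growth\\ \hline
High school & 573.96 & 167.71 & 11.35 & 8.79 & $-1.82\%$\\
College & 153.47 & 303.81 & 34.10 & 4.24 & $3.77\%$\\
Graduate & 14.40 & 53.21 & 40.39 & 0.86 & $0$\\ \hline
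Supply & 10.41 & 4.72 & 0.80 & & \\
Growth & $-1.15\%$ & $2.54\%$ & $0$ & & \\
\hline\hline
\end{tabular}
\end{table}

By \eqref{eq:total}, the change in the total number of marriages lies between about $-7{,}900$ and $+17{,}500$, that is, between $-0.6\%$ and $+1.3\%$. Both bounds are sharp. The cell estimates of CCGW sum to about $-7{,}500$ in their preferred model and $-400$ under TU.\footnote{Their types also include age. The invariance assumptions therefore differ, and the comparison is only indicative.} Stability alone thus comes close to determining the total. It does not determine even the sign of the change in marriages between two high school spouses. The construction following theorem~\ref{thm:bounds} gives every value from about $116{,}000$ to $733{,}000$ for that cell, against $574{,}000$ observed.

\section{Conclusion}\label{sec:con}

With latent types, matching function equilibria approximate every continuous economy whose stable table is unique. For finitely many markets with generic supplies, the empirical content of these economies is, up to closure, a single requirement: people rank the markets, and no two spouses agree that some other market is worse. The requirement is the same with and without transfers. It bounds how many people marry after a demographic change. Sharper predictions of who marries whom, and inference on transferability, must come from restrictions on unobserved heterogeneity or from data other than marriage tables.

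\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Adachi, H. (2000). On a characterization of stable matchings. \emph{Economics Letters} 68.

Ba\"{\i}ou, M. and M. Balinski (2002). The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research} 27.

Chen, L., E. Choo, A. Galichon and S. Weber (2021). Matching function equilibria with partial assignment: existence, uniqueness and estimation. arXiv:2102.02071.

Cherchye, L., T. Demuynck, B. De Rock and F. Vermeulen (2017). Stable marriage with and without transferable utility: nonparametric testable implications. KU Leuven Discussion Paper 17.09.

Chiappori, P.-A., D. L. Nguyen and B. Salani\'e (2026). The econometrics of matching with transferable utility: a progress report. arXiv:2604.16127.

Choo, E. and A. Siow (2006). Who marries whom and why. \emph{Journal of Political Economy} 114.

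Clark, S. (2006). The uniqueness of stable matchings. \emph{Contributions to Theoretical Economics} 6.

Crawford, V. and E. Knoer (1981). Job matching with heterogeneous firms and workers. \emph{Econometrica} 49.

Dagsvik, J. (2000). Aggregation in matching markets. \emph{International Economic Review} 41.

Decker, C., E. Lieb, R. McCann and B. Stephens (2013). Unique equilibria and substitution effects in a stochastic model of the marriage market. \emph{Journal of Economic Theory} 148.

Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53.

Echenique, F., S. Lee, M. Shum and M. B. Yenmez (2013). The revealed preference theory of stable and extremal stable matchings. \emph{Econometrica} 81.

Echenique, F., J. Root and F. Sandomirskiy (2024). Stable matching as transport: a welfarist perspective on market design. arXiv:2402.13378.

Eeckhout, J. (2000). On the uniqueness of stable marriage matchings. \emph{Economics Letters} 69.

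Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. \emph{Journal of Mathematical Psychology} 18.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. \emph{Journal of Mathematical Psychology} 48.

Gale, D. and M. Sotomayor (1985). Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics} 11.

Galichon, A., S. Kominers and S. Weber (2019). Costly concessions: an empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy} 127.

Galichon, A. and B. Salani\'e (2022). Cupid's invisible hand: social surplus and identification in matching models. \emph{Review of Economic Studies} 89.

Greinecker, M. and C. Kah (2021). Pairwise stable matching in large economies. \emph{Econometrica} 89.

Gualdani, C. and S. Sinha (2023). Partial identification in matching models for the marriage market. \emph{Journal of Political Economy} 131.

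McFadden, D. and K. Train (2000). Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics} 15.

Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Schoen, R. (1981). The harmonic mean as the basis of a realistic two-sex marriage model. \emph{Demography} 18.

Sinha, S. (2018). Identification in one-to-one matching models with nonparametric unobservables. TSE Working Paper 18-897.

Subramanian, A. (1994). A new approach to stable matching problems. \emph{SIAM Journal on Computing} 23.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Proof of theorem \ref{thm:univ}}\label{app:univ}

Let $B$ bound all supplies in $Z$. We first prove part $(i)$.

\medskip\noindent\underline{Step 1. Discretization.} For $R=1,2,\dots$, choose finitely supported probability measures $P_x^R$ and $Q_y^R$ that converge weakly to $P_x$ and $Q_y$. Fix $R$, and let $K$ be the total number of their atoms. A male atom $i\in I_x$ has mass $n_i=n_xP^R_x(\{i\})$, and a female atom has mass $m_j$ defined similarly.

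For each pair of atoms, choose a finite subset of $F_{ij}$ that comes within $1/R$ of every point of $F_{ij}$ in the sup norm. Its elements, written $e=(i,j,u,v)$, are the \emph{contracts}. Each atom lists its contracts by decreasing own payoff, breaking ties arbitrarily. Let $L\ge1$ bound the lengths of the lists.

\medskip\noindent\underline{Step 2. Overlapping cohorts.} Split each atom into $N+L$ equal classes. The classes of a male atom have entry dates $1-L,\dots,N$. Of the classes of a female atom, $N$ have entry dates $1,\dots,N$, and the others never meet anyone. A class with entry date $d$ is assigned to the $h$-th contract on its list at date $d+h-1$.

Meetings take place only at dates $\tau=1,\dots,N$. At such a date, each contract has one male class and at most one female class assigned to it, and these two meet. Meetings at the same date involve disjoint classes. Ordering the meetings by date defines a priority market.

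Let $p_e(\tau)$ and $q_e(\tau)$ be $N+L$ times the masses of single men and women who arrive at contract $e$ at date $\tau$. Put $\nu_e(\tau)=\min(p_e(\tau),q_e(\tau))$. If $e$ is first on the list of $i$, then $p_e(\tau)=n_i$. If it is first on the list of $j$, then $q_e(\tau)=m_j$. If $e'$ follows $e$ on the man's list and $e''$ follows $e$ on the woman's, then
\begin{equation}\label{eq:rec}
p_{e'}(\tau+1)=\big(p_e(\tau)-q_e(\tau)\big)^+,\qquad q_{e''}(\tau+1)=\big(q_e(\tau)-p_e(\tau)\big)^+.
\end{equation}
We use these rules to define the values at $N+1$ as well.

At date 1, $p_e=n_i$ for every contract, and $q_e=0$ unless $e$ is first on the woman's list. Hence $p(2)\le p(1)$ and $q(2)\ge q(1)$. By \eqref{eq:rec} and induction, $p$ is nonincreasing and $q$ is nondecreasing in $\tau$. The nonnegative numbers
\[
\Delta(\tau)=\sum_e\big[p_e(\tau)-p_e(\tau+1)+q_e(\tau+1)-q_e(\tau)\big]
\]
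therefore sum to at most $2B$ times the number of contracts.

Call a date \emph{good} for $z$ if $\Delta(\tau)\le1/(RK)$. The number of other dates is bounded independently of $N$ and $z$, and so is each $\nu(\tau)$. The table $\mu^R(z)$ of the priority market is the sum of the tables of $\nu(1),\dots,\nu(N)$, divided by $N+L$. We can thus fix $N$ so large that, for every $z\in Z$, good dates exist and $\mu^R(z)$ is within $1/R$ of the average table of $\nu(\tau)$ over good dates.

\medskip\noindent\underline{Step 3. Good dates are nearly stable.} Form an outcome from date $\tau$ by putting mass $\nu_e(\tau)$ on each contract. Give atom $i$ a mass $p_e(\tau)-\nu_e(\tau)$ of singles, where $e$ is last on its list, or a mass $n_i$ if the list is empty. Treat women in the same way.

If $e'$ follows $e$ on a man's list, then $p_e(\tau)-\nu_e(\tau)=p_{e'}(\tau+1)$. This differs from $p_{e'}(\tau)$ by one of the nonnegative increments in $\Delta(\tau)$, and likewise for women. Summing along the lists gives two facts:
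\begin{itemize}
\item[(A)] The masses of the atoms in this outcome differ from $(n_i,m_j)$ by at most $\Delta(\tau)$ in total.
\item[(B)] For each contract $e$, one of its two atoms has mass at most $\Delta(\tau)$ that is single or on contracts which it lists after $e$.
\end{itemize}
Fact (B) holds because the two masses in question are within $\Delta(\tau)$ of $p_e-\nu_e$ and $q_e-\nu_e$, one of which is zero.

\medskip\noindent\underline{Step 4. Passing to the limit.} Let $R\to\infty$ along any subsequence, let $z_R\to z$ in $Z$, and take the outcome of any good date for $z_R$. By (A), the trait marginals converge weakly to $\sum_xn_xP_x$ and $\sum_ym_yQ_y$, so they are tight. Feasible payoffs are bounded on compact sets of pairs, so the outcomes are tight as well. Take a weak limit along a further subsequence. It satisfies (a), and it satisfies (b) because $\{D\le0\}$ is closed.

Suppose that (c) fails. Then there are open sets $O\subset I\times\R_+$ and $O'\subset J\times\R_+$ of positive limit mass, and $\delta>0$, such that $D<-\delta$ on $O\times O'$. For some $c>0$ and all large $R$, both sets have mass at least $c$ in the $R$-th outcome. Some atom $i$ therefore has mass at least $c/K$ in $O$. Let $u$ be the highest payoff received by this mass, and choose $j$ and $v$ in the same way from $O'$.

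We have $(u+\delta,v+\delta)\in F_{ij}$. For $R>1/\delta$, some contract $e$ between $i$ and $j$ thus pays them more than $u$ and $v$. Each of the two masses is then single or on contracts listed after $e$. By (B), $c/K\le1/(RK)$, which is false for large $R$. The limit is therefore stable at $z$. Determinacy has not been used so far, so this also proves that stable outcomes exist in every economy.

The sets $I_x\times J_y$ are open and closed, so tables are continuous under weak convergence. By determinacy, the limit table is $\mu(z)$. Since the subsequence and the good dates were arbitrary, $\mu^R(z_R)\to\mu(z)$ whenever $z_R\to z$. On a compact metric space, this implies that $\mu(\cdot)$ is continuous and that $\mu^R\to\mu$ uniformly. Part $(i)$ follows. The next lemma gives the other parts.

\begin{lemma}\label{lem:prio}
The marriage function of a priority market is that of a TU economy and that of an NTU economy, each with finitely many traits and determinate at all supplies. For each kernel $g$, it is also a uniform limit on $Z$ of marriage functions of mixed-$g$ models.
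\end{lemma}

\begin{proof}
Delete repeated pairs and number the others $h=1,\dots,H$. Take the classes as traits. Set $\Phi=\alpha=\gamma=3^{-h}$ for pair $h$, and set them to $-1$ for unlisted pairs, who then cannot marry. In a stable outcome of either economy, suppose that $h$ is the first pair whose mass of marriages differs from that in the priority market. This mass must be smaller. Both classes then have a positive mass that is single or in later pairs, with payoffs at most $3^{-h-1}$. This violates (c), which proves the first claim.

For the second, fix $\eta>0$ and set $A=0$ for unlisted pairs. Choose $A_H,\dots,A_1$ in this order. Given the constants of later pairs, choose $\delta_h\in(0,\eta]$ such that $A_{h'}g(a,b)\le\eta$ whenever $h'>h$, $a,b\le B$ and $\min(a,b)\le\delta_h$. Then choose $A_h$ with $A_hg(\delta_h,\delta_h)>B$.

In equilibrium, pair $h=(k,l)$ has at most $B$ marriages, so $\min(a_k,b_l)<\delta_h$. One of its two classes therefore has mass at most $H\eta$ that is single or in later pairs. The marriages of pair $h$ are thus within $H\eta$ of the smaller of the two masses left by earlier pairs. By induction, they are within $2^{h-1}H\eta$ of their value in the priority market, for all $z\in Z$. Let $\eta\to0$.
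\end{proof}

\subsection{Proof of theorem \ref{thm:test}}\label{app:test}

\noindent\underline{Part $(i)$. Necessity.} As explained in section~\ref{sec:test}, it suffices to give people rankings, with a fixed distribution for each type, such that spouses have disjoint worse sets.

Consider a model in definition~\ref{def:mfe} with functions homogeneous of degree one. All masses of singles are positive. For each pair $(k,l)$, choose a strict order $>_{kl}$ on markets along which $b^t_l/a^t_k$ is nondecreasing. The men's odds
\[
o^t_{kl}=M_{kl}(a^t_k,b^t_l)/a^t_k=M_{kl}(1,b^t_l/a^t_k)
\]
are nondecreasing along this order. The women's odds $M_{kl}(a^t_k/b^t_l,1)$ are nonincreasing. Put $o^t_{k0}=1$.

Give each man in class $k$ independent unit exponential variables $\xi_0$ and $(\xi_l)$. In market $t$ he takes the option that maximizes $o^t_{kl}/\xi_l$, where option $0$ is to stay single. Call the maximum $u^t$. By \eqref{eq:mfe}, a mass $M_{kl}(a^t_k,b^t_l)$ of the class chooses $l$. He ranks the markets in which he marries by $u^t$. Almost surely, ties occur only among markets in which he chooses the same $l$, and he breaks them by $>_{kl}$. Women do the same with their own odds and the reverse of $>_{kl}$. In each market, pair the men of $k$ who choose $l$ with the equal mass of women of $l$ who choose $k$.

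Take such a couple in market $t$, and let $s\ne t$. If $s>_{kl}t$, then $u^s\ge o^s_{kl}/\xi_l\ge u^t>1/\xi_0$. The husband is then married in $s$ and ranks it above $t$. If $t>_{kl}s$, the same is true of the wife. Their worse sets are disjoint, so the tables are coherent.

By theorem~\ref{thm:univ}$(iv)$ with $g=\sqrt{ab}$, the tables of a determinate economy are limits of coherent tables. They are coherent because $\C$, a linear image of a polyhedron, is closed.

Finally, consider stable outcomes that satisfy the conditions stated after the theorem. Rank markets by payoffs, breaking ties by increasing index for men and decreasing index for women. Populations in different markets have the same null sets. So almost every couple in market $t$ satisfies $D_{ij}(u^t,v^t)\le0\le D_{ij}(u^s,v^s)$ for all $s$. By strict monotonicity, either one spouse is strictly better off in $s$, or both are indifferent. In each case, one of them is married in $s$ and ranks it above $t$, for $s\neq t$.

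\medskip\noindent\underline{Part $(ii)$. Sufficiency.} Fix coherent tables and a solution $w$. Call $e=(t,x,y,S,S')$ an \emph{event}, and write $w_e=w^t_{xy}(S,S')$. Steps 1 to 4 approximate the tables by priority markets.

\medskip\noindent\underline{Step 1. Paths.} Fix $x$. Write $\mathrm{in}(S)$ and $\mathrm{out}(S)$ for the two sides of \eqref{eq:flow}, with $\mathrm{out}(\T)=1$. The numbers $\mathrm{out}(S)-\mathrm{in}(S)$ are nonnegative and sum to one. Draw a starting set with these probabilities. From $S\ne\T$, select the event $e=(t,x,y,S,S')$ with probability $w_e/(n^t_x\,\mathrm{out}(S))$ and move to $S\cup\{t\}$. Stop at $\T$. From now on, a path records these events as well as the sets.

By induction on $|S|$, the path visits $S$ with probability $\mathrm{out}(S)$ and uses $e$ with probability $w_e/n^t_x$. It adds market $t$ at most once, so $r^t_x\le1$. Similarly, a random path of type $y$ moves through the sets $S'$ and uses $e$ with probability $w_e/m^t_y$. We discard paths of probability zero.

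\medskip\noindent\underline{Step 2. Monotonicity.} Call $S$ an \emph{upper set} if $s\in S$ and $t\succeq s$ imply $t\in S$. We claim that $w$ can be chosen so that men's paths visit only upper sets, and women's paths only their complements.

Under assumption~\ref{ass:gen}$(i)$, any $w$ will do, by a counting argument like that of the decomposition lemma of Gale and Sotomayor (1985). Let $t\succeq s$ with $t\ne s$. There is $\rho>0$ with $n^t_x>\rho n^s_x$ for all $x$ and $m^t_y<\rho m^s_y$ for all $y$. Let $h_x$ be the probability that a path of type $x$ visits a set containing $s$ but not $t$. Let $h_y$ be the probability that a path of type $y$ visits a set containing $t$ but not $s$.

The sum $\sum_xn^t_xh_x$ is the total weight of the events in market $t$ with $s\in S$. In each of them $s\notin S'$, so the wife's path visits $S'\cup\{t\}$ and counts toward $h_y$. Hence $\sum_xn^t_xh_x\le\sum_ym^t_yh_y$. Symmetrically, $\sum_ym^s_yh_y\le\sum_xn^s_xh_x$. It follows that
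\[
\rho\sum_xn^s_xh_x\le\sum_xn^t_xh_x\le\sum_ym^t_yh_y\le\rho\sum_ym^s_yh_y\le\rho\sum_xn^s_xh_x.
\]
Equality in the first and third places forces $h=0$, which proves the claim.

Under assumption~\ref{ass:gen}$(ii)$, there is nothing to prove unless $t\succeq s$ for the two distinct markets. In that case, theorem~\ref{thm:bounds}$(iii)$, whose proof does not use the present step, gives $r^t_x\le r^s_x$ and $r^t_y\ge r^s_y$. Take $w^s_{xy}(\{t\},\emptyset)=\mu^s_{xy}$ and $w^t_{xy}(\emptyset,\{s\})=\mu^t_{xy}$, with all other entries zero. This solves \eqref{eq:add}--\eqref{eq:flow} and has the required property.

\medskip\noindent\underline{Step 3. Filters.} In this step, the shares in a priority market need not sum to one. Say that $S\subset\T$ is \emph{visible} to one sex if, in some priority market, a class of that sex ends with a positive mass of singles exactly in the markets of $S$. A \emph{filter} for a type and a set $S$ is a priority market with a designated class of that type, of share one, that ends entirely single in the markets of $S$ and entirely married in the others.

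Suppose that $S_1,\dots,S_k$ are visible to one sex, where $k\ge0$. Then every type of the other sex has a filter for the complement of $S_1\cup\dots\cup S_k$. To build it, run the $k$ priority markets on disjoint classes. Scale their shares up until each positive mass of singles exceeds all supplies. Then let a new class of share one meet the $k$ relevant classes in turn.

In particular, complementation takes sets visible to one sex to sets visible to the other. By De Morgan's laws, the sets visible to men are closed under finite unions and intersections. Moreover, each has a filter for every male type, and its complement has a filter for every female type.

A single meeting shows that $\{s:n^s_x/m^s_y>c\}$ is visible to men for each $c>0$. The set $\{s:s\succeq t\}$ is an intersection of such sets, with each $c$ slightly below $n^t_x/m^t_y$. Every upper set is a union of sets of this last form. By step 2, every set on every path therefore has a filter for the type of that path.

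\medskip\noindent\underline{Step 4. Overlapping cohorts.} Fix $N\ge1$ and $\beta>0$. For each path, of probability $p$, create classes numbered $c=1,\dots,N+T$, each with share $\beta p$ of the type of the path. If the path leaves a set $S$ by an event $e$, class $c$ attends $e$ at date $c-|S|$, provided that this date lies in $\{1,\dots,N\}$. A class thus goes through its events from its best market to its worst.

A class with $c\le T$ may miss its first events, because they fall before date 1. To compensate, let $S^*$ be the first set on its path with at least $c$ elements. Before date 1, make this class the designated class of its own copy of a filter for $S^*$, with all shares multiplied by $\beta p$.

The filters use a share at most $\beta C$ of each type, for a constant $C$ that does not depend on $N$. Set $\beta=1/(N+T+C)$, and put what remains of each type in a class that meets nobody. After the filters, list the meetings by date. For each date and event, list all pairs of attending male and female classes. This defines a priority market.

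We claim that a class which arrives at an event of market $t$, leaving the set $S$ on its path, is entirely single in the markets of $S\cup\{t\}$ and entirely married in the others. This holds at the first event it attends: by the filter if $c\le T$, and because $S\cup\{t\}=\T$ if $c>T$. Suppose that it holds for all classes attending $e=(t,x,y,S,S')$ at some date. Each path that uses $e$ sends exactly one class.
\begin{itemize}
\item In market $t$, all who attend are single. By step 1, the men and the women both have mass $\beta w_e$. So they all marry.
\item In a market $s\ne t$, either $s\notin S$ or $s\notin S'$. One side is then already entirely married, so no marriage is formed.
\end{itemize}
The men leave single exactly in the markets of $S$, and the women exactly in those of $S'$. This is the claim for their next events.

Each event thus produces $\beta w_e$ marriages at each of the $N$ dates, all in its own market. By \eqref{eq:add}, the table in market $t$ is $N\beta\mu^t$, plus $O(\beta)$ marriages from the filters. It converges to $\mu^t$ as $N\to\infty$.

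\medskip\noindent\underline{Step 5. Exactness.} Let $\mathcal P$ be the set of tables $(\mu^t)_{t\in\T}$ generated by priority markets. By lemma~\ref{lem:prio}, part $(i)$ and step 4, its closure is $\C$. It is convex, since two priority markets can be run side by side on complementary fractions of each type.

Assumption~\ref{ass:gen} makes $\succeq$ antisymmetric. Given $(t,x,y)$, take a filter for $x$ and $\{s:s\succeq t\}$, and a filter for $y$ and $\{s:t\succeq s\}$. Scale them down and complete them with classes that meet nobody. Adding a final meeting of the two designated classes raises $\mu^t_{xy}$ and changes no other entry. So $\C$ has full dimension.

A convex set in a finite-dimensional space contains the interior of its closure (Rockafellar, 1970, Theorem 6.3). Hence $\mathcal P$ contains the interior of $\C$, and lemma~\ref{lem:prio} gives the TU and NTU economies. If $g$ is homogeneous of degree one, the tables of mixed-$g$ models also form a convex set, by the same side-by-side construction with $A=0$ between the two parts. By lemma~\ref{lem:prio} and part $(i)$, its closure is $\C$. So it too contains the interior. \qed

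\subsection{Proof of theorem \ref{thm:two}}\label{app:two}

\noindent\underline{Part $(i)$.} Number the markets 1 and 2, and write $s$ for the market other than $t$. For each type, $f(\emptyset,t)=r^t-f(\{s\},t)$. So \eqref{eq:flow} reads
\[
\max(r^1,r^2)\le f(\{2\},1)+f(\{1\},2)\le1.
\]
We claim that feasible tables are coherent if and only if there are $\theta^t_{xy}\in[0,\mu^t_{xy}]$ with
\begin{equation}\label{eq:theta}
\sum_{t,y}\frac{\theta^t_{xy}}{n^t_x}\ge\max(r^1_x,r^2_x),\qquad\sum_{t,x}\frac{\mu^t_{xy}-\theta^t_{xy}}{m^t_y}\ge\max(r^1_y,r^2_y)
\end{equation}
for all $x$ and $y$. Given $w$, take $\theta^t_{xy}=w^t_{xy}(\{s\},\emptyset)$. Given $\theta$, take $w^t_{xy}(\{s\},\emptyset)=\theta^t_{xy}$ and $w^t_{xy}(\emptyset,\{s\})=\mu^t_{xy}-\theta^t_{xy}$. If the sum in \eqref{eq:theta} exceeds one for some type, scale its entries down until the sum equals one, and move the excess to $w^t_{xy}(\emptyset,\emptyset)$. This does not affect the sums of other types.

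As $\theta$ varies, the left sides of \eqref{eq:theta} describe a compact convex set. By the separating hyperplane theorem, \eqref{eq:theta} has a solution if and only if, for all $\omega\ge0$,
\[
\sum_x\omega_x\max(r^1_x,r^2_x)+\sum_y\omega_y\max(r^1_y,r^2_y)\le\sum_{t,x,y}\mu^t_{xy}\max\Big(\frac{\omega_x}{n^t_x},\frac{\omega_y}{m^t_y}\Big).
\]
Apply $2\max(a,b)=a+b+|a-b|$ on both sides. The terms without absolute values cancel, which leaves \eqref{eq:two}.

\medskip\noindent\underline{Part $(ii)$.} By theorem~\ref{thm:bounds}$(ii)$, the projection of $\C$ on the first market is the set of all feasible tables, and $\mu$ is interior to that set. The interior of $\C$ projects onto the interior of its projection (Rockafellar, 1970, Theorem 6.6). So $(\mu,\mu^0)$ is interior to $\C$ for some $\mu^0$. For any $\mu'\in\C(\mu)$ and $\varepsilon\in(0,1]$, the pair $(\mu,(1-\varepsilon)\mu'+\varepsilon\mu^0)$ is then interior as well. By theorem~\ref{thm:test}$(ii)$, each family generates it exactly. The reverse inclusion is theorem~\ref{thm:test}$(i)$. \qed

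\subsection{Proof of theorem \ref{thm:bounds}}\label{app:bounds}

Only part $(i)$ of theorem~\ref{thm:two} and its proof are used.

\medskip\noindent\underline{Part $(i)$.} Take $\omega_x=n'_x$ and $\omega_y=m'_y$ in \eqref{eq:two}. The last sum vanishes, which gives \eqref{eq:squeeze}. Next,
\[
\sum_xn'_x(r'_x-r_x)+\sum_ym'_y(r'_y-r_y)=2\sum_{x,y}\mu'_{xy}-\sum_{x,y}\mu_{xy}(\tilde n_x+\tilde m_y).
\]
By \eqref{eq:squeeze}, this is at most $\sum_{x,y}\mu_{xy}|\tilde n_x-\tilde m_y|$ in absolute value, which is \eqref{eq:total}.

\medskip\noindent\underline{Part $(ii)$.} Let $d_{xy}=\mu'_{xy}/n'_x-\mu_{xy}/n_x$ and $d'_{xy}=\mu'_{xy}/m'_y-\mu_{xy}/m_y$. By hypothesis, $d_{xy}d'_{xy}\le0$. Hence
\[
\omega_x|d_{xy}|+\omega_y|d'_{xy}|=|\omega_xd_{xy}-\omega_yd'_{xy}|\le\mu_{xy}\Big|\frac{\omega_x}{n_x}-\frac{\omega_y}{m_y}\Big|+\mu'_{xy}\Big|\frac{\omega_x}{n'_x}-\frac{\omega_y}{m'_y}\Big|.
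\]
Since $r'_x-r_x=\sum_yd_{xy}$ and $r'_y-r_y=\sum_xd'_{xy}$, summing over cells gives \eqref{eq:two}. The table $\mu_{xy}\min(\tilde n_x,\tilde m_y)$ is always feasible, because it raises no marriage rate.

\medskip\noindent\underline{Part $(iii)$.} If $r'_x\le r_x$ and $r'_y\ge r_y$ for all types, then \eqref{eq:theta} holds with $\theta=\mu$ in the observed market and $\theta=0$ in the other. If $\tilde n_x\ge\tilde m_y$ for all $x$ and $y$, the right side of \eqref{eq:squeeze} equals
\[
\sum_xn'_xr_x-\sum_ym'_yr_y=\sum_xn'_x(r_x-r'_x)+\sum_ym'_y(r'_y-r_y),
\]
because $\sum_xn'_xr'_x=\sum_ym'_yr'_y$. Inequality \eqref{eq:squeeze} then forces every term in the last two sums to be nonnegative. \qed

\end{document}
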